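# A short convergence proof for the inexact SQP method of Houska and Diehl

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Houska and Diehl proposed an inexact sequential quadratic programming (SQP) method for optimal control of index 1 differential algebraic equations, which omits all trajectory sensitivities with respect to the algebraic states. We give a short proof of its local q-quadratic convergence, assuming that the problem data have locally Lipschitz second derivatives and that the iteration matrix is invertible at the solution. The proof uses one elementary integral, one Gronwall estimate, and a Taylor expansion. No trajectory is differentiated with respect to the relaxation parameter. The version of the theorem for general nonlinear programs is covered as well, provided that the second derivatives used by the method are Lipschitz at the solution. These Lipschitz conditions are missing from the original statement, although its proof relies on them. Two examples show that they cannot be dropped.

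KEY WORDS: optimal control; differential algebraic equations; relaxation; inexact SQP; local convergence

## 1. INTRODUCTION

Direct multiple shooting [1] turns an optimal control problem for a differential algebraic equation (DAE) into a nonlinear program whose constraints are evaluated by an integrator. The iterates of an SQP method usually violate the algebraic equations at the shooting nodes. Bock, Eich, and Schlöder [2] therefore relaxed the DAE by a term that absorbs this violation. The price is that the trajectories now depend on the algebraic node values. Leineweber [3] handled this dependence with a partially reduced SQP method.

Houska and Diehl [4] found a relaxation for which the dependence can be ignored. SQP methods with inexact derivatives converge only linearly in general (see, for example, [5]), but their main result [4, Theorem 4.1] asserts a quadratic rate. Their proof, the only one known to us, first estimates three integrals of derivatives of the relaxation function. It then shows that the trajectories and their sensitivities have Lipschitz derivatives with respect to the relaxation parameter. This takes mixed third derivatives and a limit argument at the parameter value zero, where the relaxation function is not smooth.

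Our argument has two steps. First, the relaxation term is quadratically small in the $L^1$ norm, so a single Gronwall estimate bounds its effect on everything the method computes. Second, perturbations of this size preserve the quadratic convergence of Newton's method. The differentiability theory for the relaxation parameter is thus not needed. The method, the relaxation function, and the use of Gronwall's inequality after elimination of the algebraic states come from [4]. Measuring a short pulse in $L^1$ is familiar from needle variations [6], and the second step is the classical principle behind inexact and perturbed Newton methods [7, 8].

One correction is unavoidable: under the smoothness hypotheses printed in [4], the theorem is false. We prove it with the Lipschitz conditions that the original proof uses tacitly, and with no other additional restriction.

Section 2 describes the method, and Section 3 contains the perturbation estimate. Section 4 proves the theorem, both for DAEs and in the general setting of [4]. Section 5, on which the proof does not depend, examines the smoothness assumptions. Section 6 concludes.

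## 2. THE RELAXED DISCRETIZATION AND THE INEXACT SQP STEP

Consider the DAE $\dot x=f(t,x,z,u,p)$, $0=g(t,x,z,u,p)$ on $[0,m]$, with the boundary condition $r(x(0),x(m),p)=0$ and the constant control $u_i$ on $[i,i+1]$. Let $s_i$ and $\beta_i$ be the node values of $x$ and $z$, and put
$$\alpha:=(s_0,\dots,s_m,u_0,\dots,u_{m-1},p),\qquad \beta:=(\beta_0,\dots,\beta_m),\qquad y:=(\alpha,\beta).$$
The vector $\Gamma=G(y)$ collects $r(s_0,s_m,p)$ and the residuals $\gamma_i=g(i,s_i,\beta_i,u_i,p)$ for $0\le i\le m$, where $u_m:=u_{m-1}$.

A *relaxation function* is a continuous map $\vartheta:\mathbb R^{n_z}\times[0,1]\to\mathbb R^{n_z}$ with $\vartheta(\gamma,0)=\gamma$ and $\vartheta(0,\tau)=0$. The relaxed DAE on $[i,i+1]$ is
$$\dot x_i=f(t,x_i,z_i,u_i,p),\qquad g(t,x_i,z_i,u_i,p)=\vartheta(\gamma_i,t-i),\qquad x_i(i)=s_i. \tag{1}$$
Let $H(\alpha,\Gamma)$ collect the defects $s_{i+1}-x_i(i+1)$ for $0\le i<m$. We treat $\Gamma$ as an independent argument of $H$, so the derivatives $H_\alpha$ and $H_{\alpha\alpha}$ are taken at fixed $\Gamma$. With the discretized objective $F$, the nonlinear program reads
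$$\min_y\;F(y)\quad\text{subject to}\quad G(y)=0,\quad H(\alpha,G(y))=0. \tag{2}$$

For $w:=(y,\lambda,\mu)$, define $\mathcal L(w,\Gamma):=F(y)+\lambda^TG(y)+\mu^TH(\alpha,\Gamma)$ and
$$\Phi(w):=\nabla_w\mathcal L(w,\Gamma)\big|_{\Gamma=G(y)},\qquad A(w):=\nabla_w^2\mathcal L(w,\Gamma)\big|_{\Gamma=G(y)}.$$
These are the residual and the matrix of [4, (52), (53)]. The inexact SQP method is
$$w^{k+1}=w^k-A(w^k)^{-1}\Phi(w^k). \tag{3}$$

We write $C^{2,1}$ for the class of functions with locally Lipschitz second derivatives.

**Assumption 2.1 (DAE setting)**
The functions $F,f,g,r$ are $C^{2,1}$. The point $y^*$ is feasible: $G(y^*)=0$, and for the data $(\alpha^*,0)$ each system (1) has a continuous solution $(x_i^*,z_i^*)$ with $z_i^*(i)=\beta_i^*$ and $x_i^*(i+1)=s_{i+1}^*$. The matrix $\partial g/\partial z$ is invertible along these solutions.

For nearby data, the solution of (1) always means the one close to $(x_i^*,z_i^*)$. Its existence is part of Proposition 3.1.

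## 3. THE SIZE OF THE RELAXATION ERROR

The only further property of $\vartheta$ that we need is
$$\int_0^1\|\vartheta(\gamma,\tau)\|\,d\tau=O(\|\gamma\|^2)\qquad\text{as }\gamma\to0. \tag{4}$$

**Lemma 3.1**

(*i*) Let $a>0$ and $b\ge1$. The function of Houska and Diehl,
$$\vartheta(\gamma,\tau):=\gamma\,(1-\tau)^{b+a/\|\gamma\|}\quad(\gamma\ne0),\qquad\vartheta(0,\tau):=0, \tag{5}$$
is a relaxation function that satisfies (4).

(*ii*) Property (4) also holds for every relaxation function that is continuously differentiable in $\gamma\neq0$ with $\int_0^1\|\vartheta_\gamma(\gamma,\tau)\|\,d\tau=O(\|\gamma\|)$.

*Proof*
In case (*i*), continuity at $\gamma=0$ follows from $\|\vartheta(\gamma,\tau)\|\le\|\gamma\|$, and
$$\int_0^1\|\vartheta(\gamma,\tau)\|\,d\tau=\frac{\|\gamma\|^2}{a+(b+1)\|\gamma\|}\le\frac{\|\gamma\|^2}{a}.$$
In case (*ii*), the map $\sigma\mapsto\vartheta(\sigma\gamma,\tau)$ is continuous on $[0,1]$, is $C^1$ on $(0,1]$, and vanishes at $0$. Hence $\|\vartheta(\gamma,\tau)\|\le\|\gamma\|\int_0^1\|\vartheta_\gamma(\sigma\gamma,\tau)\|\,d\sigma$. Integrating over $\tau$ and exchanging the integrals gives (4). □

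Part (*ii*) serves only to include all the other relaxation functions admitted in [4, Remark 4.3(*ii*)].

We use two textbook facts about ordinary differential equations [9, Chapters III and V]. The first is Gronwall's inequality: if $\varphi\ge0$ is continuous and $\varphi(t)\le M+K\int_{t_0}^t\varphi$ with $M,K\ge0$, then $\varphi(t)\le Me^{K(t-t_0)}$. The second concerns a right-hand side that is continuous together with its first two state derivatives. Its solutions are $C^2$ in the initial value, and their derivatives satisfy the formally differentiated equations.

**Proposition 3.1**
Let Assumption 2.1 hold, and let $\vartheta$ be any relaxation function. Then $H$ is defined near $(\alpha^*,0)$ and is $C^2$ in $\alpha$. There is a constant $C$ such that
$$\big\|\partial_\alpha^jH(\alpha,\Gamma)-\partial_\alpha^jH(\tilde\alpha,0)\big\|\le C\Big(\|\alpha-\tilde\alpha\|+\sum_{i=0}^{m-1}\int_0^1\|\vartheta(\gamma_i,\tau)\|\,d\tau\Big) \tag{6}$$
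for $j=0,1,2$, all $\alpha,\tilde\alpha$ near $\alpha^*$, and all small $\Gamma$.

*Proof*
Fix $i$, and regard $\xi:=(x,u,p)$ as the state, with $\dot u=0$ and $\dot p=0$. Apply the implicit function theorem along the compact reference trajectory. It solves $g(t,x,z,u,p)=v$ uniquely for $z$ near $z_i^*(t)$, as a $C^{2,1}$ function of $(t,\xi,v)$ near the curve $(t,\xi^*(t),0)$. For $y$ near $y^*$ and $\Gamma=G(y)$, uniqueness gives $z_i(i)=\beta_i$. Thus (1) becomes
$$\dot\xi=h(t,\xi,v(t)),\qquad v(t):=\vartheta(\gamma_i,t-i),\qquad h\in C^{2,1}.$$

Let $S$ and $T$ be the first and second derivatives of $\xi$ with respect to its initial value $\xi(i)=(s_i,u_i,p)$. The triple $Y:=(\xi,S,T)$ solves
$$\dot Y=\big(h,\;h_\xi S,\;h_\xi T+h_{\xi\xi}[S,S]\big),\qquad Y(i)=(\xi(i),I,0). \tag{7}$$
The reference solution $Y^*$ exists on $[i,i+1]$, because the equations for $S$ and then for $T$ are linear. For small $\delta>0$, the right-hand side of (7) has a Lipschitz constant $K$ with respect to $(Y,v)$ on the compact tube $\|Y-Y^*(t)\|\le\delta$, $\|v\|\le\delta$.

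Let $Y$ and $\tilde Y$ be solutions with the inputs $v$ and $0$. As long as both stay in the tube, Gronwall's inequality yields
$$\|Y(t)-\tilde Y(t)\|\le e^K\Big(\|\xi(i)-\tilde\xi(i)\|+K\int_i^{i+1}\|v(\tau)\|\,d\tau\Big). \tag{8}$$
By continuity of $\vartheta$, we have $v\to0$ uniformly as $\gamma_i\to0$. For $\tilde Y=Y^*$ and $(\alpha,\Gamma)$ near $(\alpha^*,0)$, the right-hand side of (8) is therefore less than $\delta$. Hence $Y$ cannot leave the tube, and it exists on all of $[i,i+1]$. The same holds for the solution $\tilde Y$ with the data $(\tilde\alpha,0)$. Evaluating (8) for this pair at $t=i+1$ gives (6). □

## 4. LOCAL CONVERGENCE OF THE INEXACT SQP METHOD

Theorem 4.1 of [4] is stated for programs (2) that need not come from a DAE. To cover these too, we call a function *Lipschitz at* $y^*$ if it differs from its value at $y^*$ by $O(\|y-y^*\|)$.

**Assumption 4.1 (general setting)**
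The point $y^*$ is feasible for (2), and the following conditions hold.

(*i*) $F$ and $G$ are $C^2$. The maps $y\mapsto H(\alpha,G(y))$ and $y\mapsto H_\alpha(\alpha,G(y))$ have locally Lipschitz derivatives. Where $G(y)=0$, these derivatives equal $(H_\alpha,0)$ and $(H_{\alpha\alpha},0)$, respectively.

(*ii*) $F''$, $G''$, and $y\mapsto H_{\alpha\alpha}(\alpha,G(y))$ are Lipschitz at $y^*$.

Part (*i*) is the smoothness hypothesis printed in [4], and part (*ii*) is the correction. The original proof uses such bounds when it claims that $\Phi'$ is locally Lipschitz and when it estimates $A(w^k)-\Phi'$.

**Lemma 4.1**
Suppose that either Assumption 2.1 and (4) hold, or Assumption 4.1 holds. Put $J:=H_\alpha(\alpha^*,0)$, $B:=H_{\alpha\alpha}(\alpha^*,0)$, $\Delta\alpha:=\alpha-\alpha^*$, and $d:=\|y-y^*\|$. Then
$$\begin{aligned}H(\alpha,G(y))&=J\Delta\alpha+O(d^2),\\ H_\alpha(\alpha,G(y))&=J+B\Delta\alpha+O(d^2),\\ H_{\alpha\alpha}(\alpha,G(y))&=B+O(d).\end{aligned} \tag{9}$$

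*Proof*
In the DAE setting, (6) with $\Gamma=0$ shows that $H(\cdot,0)$ is $C^{2,1}$. Taylor's formula gives (9) with $0$ in place of $G(y)$. By (6) with $\tilde\alpha=\alpha$ and by (4), restoring $G(y)$ changes each left-hand side by $O(\|G(y)\|^2)=O(d^2)$.

In the general setting, the first two lines are Taylor's formula for the two maps in (*i*), and the third is contained in (*ii*). □

**Theorem 4.1**
Let $w^*=(y^*,\lambda^*,\mu^*)$ be a Karush–Kuhn–Tucker (KKT) point of (2) at which $A(w^*)$ is invertible. Suppose that either

(*a*) Assumption 2.1 holds and the relaxation function satisfies (4), as (5) does, or

(*b*) Assumption 4.1 holds.

Then there are $\varepsilon,C>0$ such that, whenever $\|w^0-w^*\|<\varepsilon$, the iteration (3) is well defined, converges to $w^*$, and satisfies
$$\|w^{k+1}-w^*\|\le C\|w^k-w^*\|^2\qquad\text{for all }k\ge0.$$

*Proof*
By (9), the constraint $y\mapsto H(\alpha,G(y))$ has the Jacobian $(J,0)$ at $y^*$. The KKT conditions therefore say that $\Phi(w^*)=0$. With $e:=w-w^*$, we claim that
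$$\Phi(w)=A(w^*)e+O(\|e\|^2),\qquad A(w)=A(w^*)+O(\|e\|). \tag{10}$$

The part $L(w):=F(y)+\lambda^TG(y)$ of $\mathcal L$ satisfies $\nabla^2L(w)=\nabla^2L(w^*)+O(\|e\|)$, and hence $\nabla L(w)=\nabla L(w^*)+\nabla^2L(w^*)e+O(\|e\|^2)$. By (9), the remaining part $\mu^TH$ contributes to $\Phi$ the terms
$$H_\alpha^T\mu=J^T\mu^*+(B\Delta\alpha)^T\mu^*+J^T(\mu-\mu^*)+O(\|e\|^2),\qquad H=J\Delta\alpha+O(\|e\|^2).$$
Its contributions $\mu^TH_{\alpha\alpha}$ and $H_\alpha$ to $A$ differ from their values at $w^*$ by $O(\|e\|)$. In the expansion of $\Phi$, the constant terms add up to $\Phi(w^*)=0$ and the linear terms to $A(w^*)e$. This proves (10).

In particular, $A(w)^{-1}$ exists and is bounded near $w^*$. The successor $w^+$ of $w$ thus satisfies
$$\|w^+-w^*\|=\big\|A(w)^{-1}\big(A(w)e-\Phi(w)\big)\big\|\le C\|e\|^2$$
on some ball $\|e\|<\varepsilon$. After shrinking $\varepsilon$ so that $C\varepsilon\le\frac12$, every step stays in this ball and at least halves the error. □

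**Remark 4.1**
Unlike [4], the theorem does not require $y^*$ to be a minimizer. In case (*a*), it also requires no differentiability of $\vartheta$.

## 5. EXAMPLES ON THE SMOOTHNESS ASSUMPTIONS

The printed hypotheses of [4, Theorem 4.1] are Assumption 4.1(*i*), strict local minimality at the KKT point, and invertibility of $A$. Both examples below satisfy them, and in both the convergence fails to be q-quadratic.

### 5.1. A control problem with twice continuously differentiable data

This is the classical loss of order of Newton's method, placed in the present setting. Take $m=1$, scalar $x,z,u$, and
$$f=0,\qquad g=z,\qquad r=x(0),\qquad F=\tfrac12u^2+|u|^{2+\nu},\quad 0<\nu<1.$$
Then $G=(\beta_0,\beta_1,s_0)$ and $H=s_1-s_0$. The unique solution is $w^*=0$, and $A$ is invertible everywhere. Start with $u^0>0$ and all other components zero. These components remain zero, while
$$u^{k+1}=\frac{\nu(2+\nu)\,(u^k)^{1+\nu}}{1+(1+\nu)(2+\nu)\,(u^k)^{\nu}}.$$
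The order of convergence is exactly $1+\nu$. Since $\nu$ is arbitrary, $C^2$ data guarantee no order greater than one. The following statement does survive.

**Proposition 5.1**
In Theorem 4.1(*a*), let $F,f,g,r$ be only $C^2$. Then (3) converges locally q-superlinearly to $w^*$.

*Proof*
Now $h$ is $C^2$, so the subsystem of (7) for $(\xi,S)$ is still locally Lipschitz. Hence (6) holds for $j=0,1$, and $(\xi,S)\to(\xi^*,S^*)$ uniformly as $(\alpha,\Gamma)\to(\alpha^*,0)$. The coefficients of the linear equation for $T$ then converge uniformly, and Gronwall's inequality gives $T\to T^*$. Since $H(\cdot,0)$ is $C^2$, the proof of Lemma 4.1 yields (9) with the remainders $o(d)$, $o(d)$, and $o(1)$. As $\nabla^2L$ is continuous, (10) holds with the remainders $o(\|e\|)$ and $o(1)$. Therefore $w^+-w^*=o(\|e\|)$. □

### 5.2. A general program with smooth $F$ and $G$

In the DAE setting, the Lipschitz condition on $H_{\alpha\alpha}$ follows from (6). In the general setting it must be assumed, even if $F$ and $G$ are smooth and $H$ is $C^2$.

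Let $c$ be smooth with $c'>0$ on $\mathbb R$ and $c(t)=t/(1-t)$ near $0$. Let $\phi$ be smooth away from $0$, with $\phi(0)=0$ and $\phi(\gamma)=1/|\log|\gamma||$ for small $\gamma\ne0$. Let $\chi$ be smooth and supported in $[\frac12,2]$, with $\chi(1)=1$. Define
$$\psi(s,\gamma):=\tfrac12(s-\gamma)^2\chi(s/\gamma)\,\phi(\gamma)\quad(\gamma\ne0),\qquad\psi(s,0):=0.$$
This function is smooth away from the origin. On its support, $|s|$ and $|\gamma|$ are comparable, and $\phi^{(j)}(\gamma)=o(|\gamma|^{-j})$. Its derivatives of order $j\le2$ are thus $o(\|(s,\gamma)\|^{2-j})$, so $\psi$ is $C^2$. On the diagonal $s=\gamma$, we have $\psi=\psi_s=0$ and $\psi_{ss}=\phi(\gamma)$.

For $\alpha\in\mathbb R^2$ and $\beta\in\mathbb R$, take
$$F=-\alpha_2,\qquad G=(c(\alpha_1),\beta),\qquad H(\alpha,\Gamma)=\alpha_2+\psi(c(\alpha_1),\Gamma_1).$$
At $\Gamma=G(y)$, we obtain $H=\alpha_2$ and $H_\alpha=(0,1)$, and the only entry of $H_{\alpha\alpha}$ that can be nonzero is $\phi(c)(c')^2$. Hence Assumption 4.1(*i*) holds. The only feasible point is $y^*=0$, with $\lambda^*=0$ and $\mu^*=1$. The matrix $A$ is invertible everywhere, because its constraint block is square and invertible.

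Start from $w^*$ with $\alpha_1$ changed to a small $t_0>0$. Only $t_k:=\alpha_1^k$ and $\ell_k:=\lambda_1^k$ move, and (3) becomes
$$t_{k+1}=t_k^2,\qquad \ell_{k+1}=2t_k\ell_k+c(t_k)\,\phi(c(t_k)).$$
The sequence $\ell_k$ is bounded, so the recursion gives $\ell_k=O(t_{k-1})=o(1/|\log t_k|)$. Consequently $\|w^{k+1}-w^*\|\sim\ell_{k+1}\sim t_k/|\log t_k|$, and
$$\frac{\|w^{k+2}-w^*\|}{\|w^{k+1}-w^*\|^2}\sim\frac{|\log t_k|}{2}\longrightarrow\infty.$$

## 6. CONCLUSIONS

The quadratic rate of the method of Houska and Diehl comes from the bound $\|\gamma\|^2/a$ on the $L^1$ norm of their relaxation term. For index 1 problems with $C^{2,1}$ data, Proposition 3.1 transfers this bound to the trajectories and their first two sensitivities. If the iteration matrix is invertible at the solution, Theorem 4.1 then follows by Taylor expansion. With $C^2$ data, the convergence for such problems remains superlinear but need not be quadratic.

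## REFERENCES

1. Bock HG, Plitt KJ. A multiple shooting algorithm for direct solution of optimal control problems. In *Proceedings 9th IFAC World Congress Budapest*. Pergamon Press, 1984; 243–247.
2. Bock HG, Eich E, Schlöder JP. Numerical solution of constrained least squares boundary value problems in differential-algebraic equations. In *Numerical Treatment of Differential Equations*, Strehmel K (ed.). Teubner: Leipzig, 1988.
3. Leineweber DB. *Efficient Reduced SQP Methods for the Optimization of Chemical Processes Described by Large Sparse DAE Models*. VDI Verlag: Düsseldorf, 1999.
4. Houska B, Diehl M. A quadratically convergent inexact SQP method for optimal control of differential algebraic equations. *Optimal Control Applications and Methods* 2012. DOI: 10.1002/oca.2026. Statements and numbering refer to the publisher's proof of March 2012.
5. Frey J, Kiessling D, Baumgärtner K, Diehl M. Anderson acceleration for linearly converging SQP-type methods. arXiv:2604.14803, 2026.
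6. Pontryagin LS, Boltyanskii VG, Gamkrelidze RV, Mishchenko EF. *The Mathematical Theory of Optimal Processes*. Interscience: New York, 1962.
7. Dembo RS, Eisenstat SC, Steihaug T. Inexact Newton methods. *SIAM Journal on Numerical Analysis* 1982; **19**:400–408.
8. Cătinaş E. Inexact perturbed Newton methods and applications to a class of Krylov solvers. *Journal of Optimization Theory and Applications* 2001; **108**:543–570.
9. Hartman P. *Ordinary Differential Equations*, 2nd edn. SIAM: Philadelphia, 2002.
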